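# Streaming PCA and Spectrum Estimation: Beating Matrix Bernstein for Every Eigenvalue

Claude

*Autonomous unpublished manuscript*

## Abstract

This work shows that the spectrum of the mean of a random matrix can be learned from polynomially fewer samples than the mean itself. Let $A_1,\dots,A_n$ be independent $d\times d$ matrices with Hermitian mean $\Sigma$. The variance in the matrix Bernstein inequality is the *largest*, over $p\in[1,\infty]$, of the norms of the map $X\mapsto \mathbb E[(A_i-\Sigma)X(A_i-\Sigma)^*]$ on the Schatten $p$-class. We give a polynomial-time algorithm that estimates every eigenvalue of $\Sigma$ at the rate set by the *smallest* of these norms, up to logarithmic factors and a lower order term. The two parameters can differ by a factor of $d$, or $\sqrt d$ for Hermitian samples. We assume only second moments. The mean may have full rank and no eigenvalue gaps, and the entries of a sample may be arbitrarily dependent. The rate is optimal up to logarithms for every separable Gaussian noise law.

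The algorithm counts eigenvalues by averaging an Oja-type matrix product over random orderings of the samples. We show that the error of this count is controlled by the eigenvalues near the counting threshold. We also show that Oja's algorithm, in one pass and $O(d)$ space, attains the same improvement for the top eigenvalue, and needs only a one-sided variance bound to recover the top eigenvector.

## 1 Introduction

Principal component analysis (PCA) asks for the eigenvalues and eigenvectors of a matrix that is seen only through random samples. The usual benchmark is the batch method, which diagonalizes the empirical mean. Jain, Jin, Kakade, Netrapalli and Sidford [1] showed that Oja's algorithm [2] essentially meets this benchmark for the top eigenvector in linear space, even when the samples are not symmetric. They also found that its asymptotic guarantee is better than the benchmark by a factor of $\log d$.

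We ask how far the benchmark can be beaten. Our setting is that of [1], with no almost sure bound and a weaker variance condition. Here $\|\cdot\|_p$ is the Schatten $p$-norm and $\|\cdot\|$ is the operator norm.

**Definition 1 (Spectrum Estimation).** Let $A_1,\dots,A_n\in\mathbb C^{d\times d}$ be independent, with square-integrable entries. They need not be Hermitian or identically distributed. Suppose that, for known $L,W>0$:

1. $\mathbb E A_i=\Sigma$, where $\Sigma$ is Hermitian and $\|\Sigma\|\le L$.
2. There is a $p\in[1,\infty]$ such that, with $N_i=A_i-\Sigma$ and $\Phi_i(X)=\mathbb E[N_iXN_i^*]$,
$$\|\Phi_i(X)\|_p\le W\|X\|_p\qquad\text{for all } i \text{ and all } X\succeq0 .$$

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$, and let $v_1$ be a top unit eigenvector. The goal is to output estimates that make $\max_k|\hat\lambda_k-\lambda_k|$ small.

Write $W_p$ for the least constant that works for a given $p$. Then
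$$W_1=\max_i\|\mathbb E N_i^*N_i\|,\qquad W_\infty=\max_i\|\mathbb E N_iN_i^*\|,\qquad W_2\le\max_i\|\mathbb E\, N_i\otimes \overline{N_i}\|.$$
The variance parameter of [1] is $V=\max\{W_1,W_\infty\}$, and this equals $\max_pW_p$ (Lemma 2.1). The standard guarantee follows from [3, Theorem 1.6] and Weyl's inequality.

**Theorem 1.1 (Matrix Bernstein and Weyl).** *If also $\|N_i\|\le M$ almost surely, then with probability $1-\delta$ the eigenvalues of the Hermitian part of $\hat\Sigma=\frac1n\sum_iA_i$ satisfy*
$$\max_k|\hat\lambda_k-\lambda_k|\le C\Big(\sqrt{\frac{V\log(2d/\delta)}{n}}+\frac{M\log(2d/\delta)}{n}\Big).$$

No sharper concentration inequality can remove $V$ here. For i.i.d. samples $\mathbb E\|\hat\Sigma-\Sigma\|^2\ge V/n$, and for Hermitian samples with $\Sigma=0$ this is exactly the mean squared error of the batch method. Any polynomial improvement must therefore come from a different estimator.

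> *Can we locate every eigenvalue of an arbitrary $\Sigma$ while the empirical mean is still far from $\Sigma$?*

Our main result answers this affirmatively: $\max_pW_p$ can be replaced by $\min_pW_p$.

**Theorem 1.2.** *Let the assumptions of Definition 1 hold, let $\delta\in(0,1/2]$, and set $\ell=\log(2dn/\delta)$. Algorithm 2 uses $\mathrm{poly}(d,n,1/\delta)$ arithmetic operations, does not need to know $p$, and with probability at least $1-\delta$ satisfies*
$$\max_{k\in[d]}|\hat\lambda_k-\lambda_k|\le C\Big(\ell^{3/2}\sqrt{\frac Wn}+\ell^{5/2}\,\frac Ln\Big).$$
*The same holds if Definition 1 is satisfied only by the matrices $TA_iT^{-1}$, for some fixed but unknown invertible $T$.*

The theorem extends to singular values of rectangular means (Corollary 4.1), and its leading term is optimal up to logarithms (Theorem 4.2). Algorithm 2 stores its samples. At the top of the spectrum, the improvement is already available from Oja's algorithm, provided we keep track of the length of the iterate.

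> **Algorithm 1: Oja's algorithm with its growth rate**
>
> 1. Draw $w_0\sim N(0,I_d)$.
> 2. For $t=1,\dots,n$, set $w_t=w_{t-1}+\eta A_tw_{t-1}$.
> 3. Output the direction of $w_n$, and $\hat\lambda=(\|w_n\|^{1/n}-1)/\eta$ clipped to $[-L,L]$.

**Theorem 1.3.** *Let the assumptions of Definition 1 hold.*

*(a) If $\eta=\min\{\frac1{2L},\frac1{40\sqrt{Wn}}\}$, then with probability at least $3/4$,*
$$|\hat\lambda-\lambda_1|\le C\log(2d)\Big(\sqrt{\frac Wn}+\frac Ln\Big).$$

*(b) Let $\gamma=\lambda_1-\lambda_2>0$, $\ell_0=\log(2dn)$ and $\eta=100\ell_0/(\gamma n)$. Suppose $n\ge C(W\ell_0^2/\gamma^2+L\ell_0/\gamma)$. Fix $Q\succeq0$ with $\|Q\|_{p'}\le1$, where $1/p+1/p'=1$. With probability at least $3/4$, $w_n$ is a nonzero multiple of $v_1+e$, where $e\perp v_1$ and*
$$e^*Qe\le C\Big(\frac{W\ell_0}{\gamma^2n}+\frac1{n^2}\Big).$$

For $p=1$ we may take $Q=I$, which bounds $\sin^2(w_n,v_1)$. Thus streaming PCA needs only one of the two variance conditions in [1]. For any $p$ we may take $Q=uu^*$, which bounds the error in a fixed direction $u$.

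### 1.1 Comparison with Existing Results

Table 1 compares the sample complexities. When all the $W_p$ are comparable, the earlier bounds are better by logarithmic factors.

| Method | Target | Samples | $O(d)$ space? |
|---|---|---|---|
| **Theorem 1.2** | every $\lambda_k\pm\epsilon$ | $\min_pW_p/\epsilon^2$ | No |
| Matrix Bernstein + Weyl | every $\lambda_k\pm\epsilon$ | $\max_pW_p/\epsilon^2$ | No |
| **Oja, Theorem 1.3(a)** | $\lambda_1\pm\epsilon$ | $\min_pW_p/\epsilon^2$ | Yes |
| **Oja, Theorem 1.3(b)** | $\sin^2\le\epsilon$ | $W_1/(\gamma^2\epsilon)$ | Yes |
| Oja [1, 5, 6] | $\sin^2\le\epsilon$ | $\max_pW_p/(\gamma^2\epsilon)$ | Yes |

*Table 1: Leading terms, omitting logarithmic factors.*

The following examples show polynomial gains. The first three use $\Phi_i(X)\preceq\mathbb E[A_iXA_i^*]$, and assume that the stated bounds on $W$ and $L$ are known up to constants.

**Markov chains.** Let $P$ be a reversible transition matrix with stationary law $\pi>0$. Let row $i$ of $A$ be the indicator of a state drawn from $P(i,\cdot)$. With $T=\mathrm{diag}(\pi)^{1/2}$, the matrix $\tilde A=TAT^{-1}$ has symmetric mean, and
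$$\mathbb E\,\tilde A^*\tilde A=\sum_{i,j}P_{ij}\frac{\pi_i}{\pi_j}e_je_j^*=I .$$
So $W_1\le1$ and $L=1$, while $V$ is of order $d$ for the walk on a star. Hence $\tilde O(1/\epsilon^2)$ transitions per state determine all $d$ eigenvalues of any reversible chain to within $\epsilon$. Neither the algorithm nor the bound involves $\pi$.

**Sampled edges and entries.** Let $\Sigma$ be the adjacency matrix of a graph with edge set $E$ and maximum degree $\Delta$. Let $A=2|E|e_ie_j^*$ for a uniformly random directed edge $(i,j)$. Then $\mathbb E[AXA^*]$ is diagonal, and its diagonal is $2|E|\Sigma$ times the diagonal of $X$. So $W_2\le2|E|\lambda_1$, and $\tilde O(|E|/(\epsilon^2\lambda_1))$ edges give all eigenvalues to within $\epsilon\lambda_1$. Theorem 1.1 needs a further factor $\Delta/\lambda_1$, which can be as large as $\sqrt\Delta$. For uniformly sampled entries of an arbitrary $a\times b$ matrix $B$, the same computation gives $W_2\le ab\,\|(|B_{ij}|^2)_{ij}\|$.

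**Covariance matrices.** Let $A=xx^\top$, where $\mathbb E\langle u,x\rangle^4\le K(\mathbb E\langle u,x\rangle^2)^2$ for all real $u$. For $X,Y\succeq0$, the Cauchy–Schwarz and Minkowski inequalities give $\mathbb E(x^\top Xx)(x^\top Yx)\le K\,\mathrm{tr}(\Sigma X)\,\mathrm{tr}(\Sigma Y)$. So $W_2\le K\,\mathrm{tr}\,\Sigma^2$, whereas $V\ge\lambda_1\mathrm{tr}\,\Sigma$ for Gaussian data. If $\lambda_k=k^{-1/2}$, these are $O(\log d)$ and $\Omega(\sqrt d)$.

**Streaming against batch.** Let $A=e_1e_1^\top+e_2g^\top$ with $g\sim N(0,I_d)$. Then $W_1=1$ and $V=d$. Oja's algorithm reaches constant accuracy with $O(\log^2d)$ samples. The top right singular vector of $\hat\Sigma$ follows the noise, whose norm is about $\sqrt{d/n}$, until $n$ is of order $d$.

### 1.2 Additional Related Work

**Streaming PCA.** Viewing Oja's algorithm as a random operator and tracking its second moments is the method of [1]. Later work treats several components [4, 5] and removes the gap and the almost sure bound [6]. The results for general matrix samples in [1, 5, 6] all assume a two-sided variance bound.

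**Low-rank signals.** The closest precedents beat the empirical singular values in structured models. They use diagonal deletion [7, 8] or the eigenvalues of non-symmetric matrices [9, 10, 11]. In particular, Bordenave, Coste and Nadakuditi [10] identify the norm of the variance profile as the detection threshold for sampled entries. Their threshold has a sharp constant, and their result concerns the leading eigenvalues of an incoherent matrix of low stable rank. Our second example reaches the same scale, up to logarithms, for all singular values of all matrices. The quantity $\|\mathbb E\,N\otimes\overline N\|^{1/2}$ is the norm underlying Pisier's operator Hilbert space [12].

**Spectral distributions.** Unbiased cycle statistics and related moment methods estimate the spectral distribution of covariance matrices [13], partially observed matrices [14] and graphs [15]. Those guarantees average over the spectrum, so an individual eigenvalue may be far off. Koltchinskii [16] estimates trace functionals of a Gaussian covariance when $\mathrm{tr}\,\Sigma\lesssim n\lambda_1$. Trace U-statistics also appear in quantum spectrum estimation [17, 18], where [17] bounds the variance of a whole polynomial at once in order to retain cancellations.

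**Tools.** We use Hoeffding's decomposition [19], eigenvalue counting by polynomial filters [20], the random walk truncation of Chebyshev expansions [21], and the stochastic Chebyshev recurrence [22]. To our knowledge, the localized variance bound (Theorem 3.1) and its consequence for every eigenvalue are new.

### 1.3 Notation

We write $X^*$ for the conjugate transpose, $\preceq$ for the semidefinite order, and $P_\perp=I-v_1v_1^*$. For a scalar random variable, $\|\xi\|_{L^2}=(\mathbb E|\xi|^2)^{1/2}$. The Chebyshev polynomials of the first and second kinds are $T_t$ and $U_t$. The letter $C$ denotes absolute constants.

### 1.4 Paper Organization

Section 2 collects basic inequalities. Section 3 describes the counting statistic and states the main technical result. Section 4 derives Theorem 1.2 from it and proves the lower bound. Section 5 proves the technical result, Section 6 proves Theorem 1.3, and Section 7 lists open problems.

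## 2 Preliminaries

**Lemma 2.1 (Basic Inequalities).** *Let $X,Y\succeq0$.*

1. *If $X\preceq Y$ then $\|X\|_p\le\|Y\|_p$. Moreover $\|RXR^*\|_p\le\|R\|^2\|X\|_p$, $\ \mathrm{tr}X\le d^{1-1/p}\|X\|_p$, and $\|Y\|_{p'}=\max\{\mathrm{tr}(X'Y):X'\succeq0,\ \|X'\|_p\le1\}$.*
2. *$\|X\|_p\le v_1^*Xv_1+\|P_\perp XP_\perp\|_p$.*
3. *If $g\sim N(0,I_d)$ and $0\neq b\in\mathbb C^d$, then $\Pr(|b^*g|\le t\|b\|)\le2t$.*
4. *$W_p\le V$ for every $p$.*

*Proof.* The first item is standard. For the second, write $X=X^{1/2}v_1v_1^*X^{1/2}+X^{1/2}P_\perp X^{1/2}$ and use $\|BB^*\|_p=\|B^*B\|_p$. For the third, the real or the imaginary part of $b$ has norm at least $\|b\|/\sqrt2$.

The fourth argument appears in [6]. If $\Pi$ is a projection of rank $k$, then $\mathbb E[N_i^*\Pi N_i]$ has norm at most $V$ and trace at most $kV$. So $\mathrm{tr}(\Pi\Phi_i(X))$ is at most $V$ times the sum of the $k$ largest eigenvalues of $X$. Now apply Ky Fan's dominance theorem. ∎

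The next lemma explains why any single $p$ suffices: all Schatten norms of a rank one matrix are equal.

**Lemma 2.2 (Chains of Distinct Samples).** *For distinct $i_1,\dots,i_j$, a fixed unit vector $u$ and fixed matrices $R_1,\dots,R_{j-1}$,*
$$\|u^*N_{i_1}R_1N_{i_2}\cdots R_{j-1}N_{i_j}u\|_{L^2}\le W^{j/2}\prod_l\|R_l\|.$$

*Proof.* By independence, the square of the left side is $u^*Xu$, where
$$X=\Phi_{i_1}\big(R_1\Phi_{i_2}(\cdots R_{j-1}\Phi_{i_j}(uu^*)R_{j-1}^*\cdots)R_1^*\big).$$
Then $u^*Xu\le\|X\|_p\le W^j\prod_l\|R_l\|^2$, since $\|uu^*\|_p=1$. ∎

## 3 Approach

Powers of the empirical mean contain terms in which one sample occurs twice, and such terms bring in $V$. Oja's product never repeats a sample, so Lemma 2.2 applies to it. This is enough for $\lambda_1$, because a growth rate tolerates a polynomial error in the size of the product.

An interior eigenvalue is harder. To locate $\lambda_k$ we must distinguish "$k$ eigenvalues exceed $x$" from "$k-1$ eigenvalues exceed $x$", possibly with $k=d/2$. This calls for a trace of size about $d$ to be estimated with error below $1/2$. We achieve it by averaging over orderings of the samples, which cancels the noise contributed by eigenvalues far from $x$.

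We work with a group of $m\le n$ samples and an integer $\Lambda$. After a rescaling carried out in Section 4, we will have
$$\max\Big\{\sqrt m,\frac m{20\sqrt\ell}\Big\}\le\Lambda\le\frac m{10\sqrt\ell},\qquad L\le\frac\Lambda8,\qquad W\le\frac m{800^2}.\tag{1}$$

**A smoothed count.** Let
$$\kappa(y)=\Big(1-\frac{y^2}{\Lambda^2}\Big)^{\Lambda^2},\qquad Z=\int_{-\Lambda}^\Lambda\kappa,\qquad f=\frac{\kappa}{Z}\,\mathbf 1_{[-\Lambda,\Lambda]},\qquad\tau(t)=\int_t^\infty f .$$
On $[-\Lambda,\Lambda]$ we have $1-y^2\le\kappa(y)\le e^{-y^2}\le e^{1/4-y}$. Hence $Z\ge1$, and for all real $t$,
$$\tau(t)+\tau(-t)=1,\qquad\tau(t)\le2e^{-t}.\tag{2}$$
Define
$$F(x)=\sum_{a=1}^d\tau(x-\lambda_a),\qquad H(x)=\sum_{j\ge1}100^{-j}\sum_{a=1}^d\tau\big(|\lambda_a-x|-2j\big).$$
Thus $F(x)$ is a smoothed count of the eigenvalues above $x$, and $H(x)$ is a weighted count of those near $x$.

**The statistic.** Let $\xi$ be a sum of $2\Lambda^2$ independent uniform signs. Define a polynomial $q$ of degree at most $m$ by
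$$q(0)=\tfrac12,\qquad q'(y)=\frac1Z\,\mathbb E\big[(-1)^{\xi/2}\,T_{|\xi|}(y/\Lambda)\,\mathbf 1_{|\xi|<m}\big],$$
and write $q(y)=\sum_{t=0}^mc_tT_t(y/\Lambda)$. For an ordering $\omega$ of the group, run the recurrence
$$M_0=I,\qquad M_1=\tfrac1\Lambda(A_{\omega(1)}-xI),\qquad M_t=\tfrac2\Lambda(A_{\omega(t)}-xI)M_{t-1}-M_{t-2},\tag{3}$$
which is a power iteration with momentum. Put $F_\omega(x)=\sum_tc_t\,\mathrm{tr}M_t$. Let $\hat F(x)$ be the real part of the average of $F_\omega(x)$ over $J=\lceil10^6e^{4\ell}\rceil$ independent uniform orderings.

**Theorem 3.1 (Localized Variance).** *Under Definition 1 and (1), for every $x\in[-L,L]$,*
$$\|\hat F(x)-F(x)\|_{L^2}\le H(x)+\tfrac1{100}.$$

The error may still be large at thresholds near many eigenvalues. However, such eigenvalues also move $F$ away from the critical value $k-\frac12$. The next lemma shows that the error can win at only $O(\log d)$ thresholds. This is why no gap assumption is needed.

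**Lemma 3.2 (From Counts to Eigenvalues).** *Let $\mathcal X$ be the set of even integers in $[-L,L]$. Suppose $|\tilde F(x)-F(x)|\le10H(x)+\frac1{10}$ for all $x\in\mathcal X$. Then*
$$\hat\lambda_k=-L+2\,\#\{x\in\mathcal X:\tilde F(x)\ge k-\tfrac12\}\tag{4}$$
*satisfies $|\hat\lambda_k-\lambda_k|\le C\log(2d)$ for every $k$.*

*Proof.* Fix $k$. The number $-L+2\,\#\{x\in\mathcal X:x\le\lambda_k\}$ is within $2$ of $\lambda_k$. So it suffices to show that the conditions $\tilde F(x)\ge k-\frac12$ and $x\le\lambda_k$ disagree at only $O(\log(2d))$ grid points.

Let
$$G(x)=\tfrac14+\sum_{a>k}\tau(x-\lambda_a).$$
This function is nonincreasing on $\mathbb R$ and takes values in $[\frac14,d]$. Call $x$ *regular* if $G(x-2j)\le2^jG(x)$ for all integers $j\ge1$.

At most $\log_2(4d)$ grid points are irregular. To see this, let $x_1$ be the largest irregular grid point, with witness $j_1$. Let $x_2$ be the largest irregular grid point that is at most $x_1-2j_1$, and continue in this way. The intervals $(x_i-2j_i,x_i]$ are disjoint, cover the irregular points, and contain $\sum_ij_i$ even integers. Moving left across the $i$th interval multiplies $G$ by more than $2^{j_i}$. Hence $2^{\sum_i j_i}\le4d$.

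Now let $x\le\lambda_k-\log(100d)$ be a regular grid point. By (2),
$$F(x)-(k-\tfrac12)=G(x)+\tfrac14-\sum_{a\le k}\tau(\lambda_a-x)\ge G(x)+0.23 .$$
In $H(x)$, use (2) for $a\le k$, and use $\tau(|\lambda_a-x|-2j)\le\tau(x-2j-\lambda_a)$ for $a>k$. This gives
$$H(x)\le\sum_{j\ge1}100^{-j}\big(0.02\,e^{2j}+G(x-2j)\big)\le0.002+\frac{G(x)}{49}.$$
So $10H(x)+\frac1{10}<G(x)+0.23$, and therefore $\tilde F(x)>k-\frac12$.

For $x\ge\lambda_k+\log(100d)$, apply the same argument to $-\Sigma$, $-x$, the index $d+1-k$ and the estimate $d-\tilde F(x)$. It gives $\tilde F(x)<k-\frac12$, with at most $\log_2(4d)$ exceptions. Finally, at most $1+\log(100d)$ grid points lie within $\log(100d)$ of $\lambda_k$. ∎

## 4 Main Results

> **Algorithm 2: Spectrum estimation by shuffled products**
>
> 1. If $n<2400\ell^2$, output zeros.
> 2. Let $r$ be the least odd integer that is at least $\ell$. Set $m=\lfloor n/r\rfloor$, $\Lambda=\lfloor m/(10\sqrt\ell)\rfloor$ and $s=\max\{800\sqrt{W/m},\,8L/\Lambda\}$.
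> 3. Replace $A_i$, $L$, $W$ by $A_i/s$, $L/s$, $W/s^2$.
> 4. Form $r$ disjoint groups of $m$ samples. For each $x\in\mathcal X$, compute $\hat F(x)$ independently on each group, and let $\tilde F(x)$ be the median.
> 5. Output $s\hat\lambda_1,\dots,s\hat\lambda_d$, with $\hat\lambda_k$ given by (4).

*Proof of Theorem 1.2.* If $n<2400\ell^2$, the error is at most $L\le2400\ell^2L/n$. Otherwise $r\le3\ell$ gives $m\ge400\ell$, so (1) holds after rescaling.

By Theorem 3.1 and Markov's inequality, a single group satisfies $|\hat F(x)-F(x)|\le10H(x)+\frac1{10}$ with probability at least $0.99$. The median violates this bound with probability at most $2^r(0.01)^{r/2}=5^{-r}$. Since $|\mathcal X|\le n$ and $n5^{-r}\le\delta$, Lemma 3.2 applies with probability at least $1-\delta$. In the original units, the error is then at most
$$Cs\log(2d)\le C\log(2d)\Big(\sqrt{\frac{W\ell}n}+\frac{L\ell^{3/2}}n\Big).$$

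The coefficients $c_t$ are computed from binomial probabilities, and the recurrence is run $r|\mathcal X|J$ times, so the cost is polynomial. The algorithm sees the samples only through traces of products. Its output is therefore unchanged when every $A_i$ is replaced by $TA_iT^{-1}$. ∎

**Corollary 4.1 (Singular Values).** *Let $A_i\in\mathbb C^{a\times b}$ be independent with a common mean $B$, where $\|B\|\le L$. Suppose $N_i=A_i-B$ satisfies $\|\mathbb E\,N_i\otimes\overline{N_i}\|\le W$. Then all singular values of $B$ can be estimated with the guarantee of Theorem 1.2, taking $d=a+b$.*

*Proof.* Apply Theorem 1.2 to the dilations $\begin{pmatrix}0&A_i\\A_i^*&0\end{pmatrix}$. The maps $X\mapsto\mathbb E N_iXN_i^*$ and $X\mapsto\mathbb E N_i^*XN_i$ are adjoint, so both have norm at most $W$ on the Schatten $2$-class. A positive semidefinite $2\times2$ block matrix is dominated by twice its block diagonal. Hence the dilations have $W_2\le2W$. ∎

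We next show that the rate is optimal for each separable Gaussian noise law, even when that law is known. The proof is the standard second moment argument [23]. Sharp asymptotic recovery thresholds for this model are studied in [24].

**Theorem 4.2.** *Let $A_i=B+\Gamma_1^{1/2}G_i\Gamma_2^{1/2}$, where $\Gamma_1,\Gamma_2$ are real and positive definite and the $G_i$ have independent standard Gaussian entries. The noise satisfies $\|\mathbb E\,N_i\otimes N_i\|=W:=\|\Gamma_1\|_2\|\Gamma_2\|_2$. For every estimator of $\|B\|$, there is a $B$ with $\|B\|\le\sqrt{W/n}$ on which it errs by at least $\frac13\sqrt{W/n}$ with probability at least $1/3$.*

*Proof.* The identity $\mathbb E\,N_iXN_i^*=\mathrm{tr}(\Gamma_2X)\,\Gamma_1$ gives the value of $W$. We may take $\Gamma_1$ and $\Gamma_2$ diagonal. Let $u=\Gamma_1\zeta_1/\|\Gamma_1\|_2$ and $v=\Gamma_2\zeta_2/\|\Gamma_2\|_2$, where $\zeta_1,\zeta_2$ are independent uniform sign vectors. Both $u$ and $v$ are unit vectors.

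Compare $B=0$ with the random mean $B=\theta uv^\top$, where $\theta^2=W/(2n)$. If $u',v'$ are independent copies of $u,v$, the second moment of the likelihood ratio is
$$\mathbb E\exp\big(n\theta^2(u^\top\Gamma_1^{-1}u')(v^\top\Gamma_2^{-1}v')\big)=\mathbb E\,e^{\xi_1\xi_2/2}.$$
Here $\xi_1,\xi_2$ are independent sums of random signs whose coefficient vectors have unit length, so $\mathbb E e^{t\xi_j}\le e^{t^2/2}$. With $g\sim N(0,1)$,
$$\mathbb E\,e^{\xi_1\xi_2/2}\le\mathbb E\,e^{\xi_2^2/8}=\mathbb E\,e^{g\xi_2/2}\le\mathbb E\,e^{g^2/8}=2/\sqrt3 .$$
The two laws are thus within total variation distance $\frac12(2/\sqrt3-1)^{1/2}<\frac15$. An estimator with error below $\theta/2$ with probability $2/3$ on every such $B$ would force a distance of at least $\frac13$. Finally, $\theta/2\ge\frac13\sqrt{W/n}$. ∎

## 5 Bounding the Variance of the Shuffled Product

This section proves Theorem 3.1. Throughout, (1) holds, $x\in[-L,L]$ is fixed, and we use the following notation.

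- $D=\Sigma-xI$ has eigenpairs $(y_a,u_a)$, ordered so that $|y_1|\le\dots\le|y_d|\le\Lambda/4$.
- $R(z)=(zI-D)^{-1}$ and $\epsilon_0=2e^{-12\ell}$.
- $\bar F$ is the average of $F_\omega(x)$ over all $m!$ orderings.

We first check that $q$ approximates the smoothed step, and bound its derivative off the real axis.

**Lemma 5.1.** *For real $|y|\le\Lambda$, we have $|q(y)-\tau(-y)|\le\Lambda\epsilon_0$. For real $y,b$ with $|y|\le\Lambda/2$,*
$$|q'(y+\mathrm ib)|\le e^{4b^2}\big(f(y)+\epsilon_0\big).$$

*Proof.* Substituting $y=\Lambda\sin\phi$, and using that $\xi$ is even, gives
$$\kappa(y)=(\cos\phi)^{2\Lambda^2}=\mathbb E\cos(\xi\phi)=\mathbb E\big[(-1)^{\xi/2}T_{|\xi|}(y/\Lambda)\big].$$
This is an identity of polynomials, and $Zq'$ omits from it the terms with $|\xi|\ge m$. By Hoeffding's inequality and (1), $\Pr(|\xi|\ge m)\le2e^{-m^2/(4\Lambda^2)}\le2e^{-25\ell}$. Since $|T_t|\le1$ on $[-1,1]$ and $Z\ge1$, integration gives the first claim.

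Let $z=y+\mathrm ib$ with $|y|\le\Lambda/2$. Then $|1\pm z/\Lambda|^2\le(1\pm y/\Lambda)^2e^{4b^2/\Lambda^2}$, so $|\kappa(z)|\le e^{4b^2}\kappa(y)$.

On the strip $|\mathrm{Re}\,w|\le\frac12$, the derivative of $\arccos w$ has modulus at most $2/\sqrt3$. Hence $|T_t(z/\Lambda)|\le\exp(2t|b|/(\sqrt3\Lambda))$. By Cauchy–Schwarz and the bound $\mathbb Ee^{t|\xi|}\le2e^{\Lambda^2t^2}$,
$$|Zq'(z)-\kappa(z)|\le\big(2e^{-25\ell}\big)^{1/2}\big(2e^{16b^2/3}\big)^{1/2}\le\epsilon_0e^{4b^2}.\qquad∎$$

The next lemma is where shuffling is used. It replaces $q$, which is close to $1$ on half of the interval, by $q'$, which is concentrated near zero.

**Lemma 5.2.** *We have $\bar F=\mathrm{tr}\,q(D)+\sum_{j=1}^m\bar F_j$, where $\bar F_j$ is the average, over all $j$-tuples of distinct indices in the group, of*
$$\psi(i_1,\dots,i_j)=\frac1{2\pi\mathrm i\,j}\oint q'(z)\,\mathrm{tr}\big(R(z)N_{i_1}R(z)N_{i_2}\cdots R(z)N_{i_j}\big)\,dz .$$
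*The contour is a large circle.*

*Proof.* Write $q(y)=\sum_kb_ky^k$. Every monomial produced by (3) is a product of distinct shifted samples. Therefore $\bar F$ is the sum over $k$ of $b_k$ times the average of $\mathrm{tr}\prod_{l=1}^k(D+N_{i_l})$ over distinct $k$-tuples.

Expand the products. The terms with $j\ge1$ noise factors give the average over distinct $j$-tuples of
$$\sum_kb_k\sum_{k_0+\dots+k_j=k-j}\mathrm{tr}\big(D^{k_0}N_{i_1}D^{k_1}\cdots N_{i_j}D^{k_j}\big)=\frac1{2\pi\mathrm i}\oint q(z)\,\mathrm{tr}\big(RN_{i_1}R\cdots N_{i_j}R\big)\,dz ,$$
where the equality follows from $R(z)=\sum_{k\ge0}D^kz^{-k-1}$.

The set of tuples is invariant under cyclic rotation, so we may first average over the $j$ rotations of each tuple. Since $R'=-R^2$, this replaces the last trace by
$$-\frac1j\frac d{dz}\mathrm{tr}\big(RN_{i_1}\cdots RN_{i_j}\big).$$
Integration by parts completes the proof. ∎

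We now charge each term in this trace to the eigenvalue closest to $x$ that it involves. Each term then gets its own contour, which stays nearly as far from zero as that eigenvalue does.

**Lemma 5.3.** *For $1\le j\le m$,*
$$\|\bar F_j\|_{L^2}\le100^{-j}\sum_{a=1}^d\big(\tau(|y_a|-2j)+\Lambda\epsilon_0\big).$$

*Proof.* Fix a tuple, and relabel it as $(1,\dots,j)$. Let
$$R_a(z)=\sum_{a'\ge a}\frac{u_{a'}u_{a'}^*}{z-y_{a'}},\qquad R_{d+1}=0 .$$
Expand each resolvent in the eigenbasis. Group the terms by the smallest eigenvalue index $a$ that occurs, and by the first position $l$ at which it occurs. By cyclicity of the trace, $\mathrm{tr}(RN_1\cdots RN_j)=\sum_{a=1}^d\sum_{l=1}^jg_{a,l}(z)$, where
$$g_{a,l}(z)=\frac1{z-y_a}\,u_a^*\,N_l\,(R_aN_{l+1})\cdots(R_aN_j)\,(R_{a+1}N_1)\cdots(R_{a+1}N_{l-1})\,u_a .$$

All poles of $g_{a,l}$ are real, with modulus between $|y_a|$ and $\Lambda/4$. Put $\rho=\sqrt j/4$, which is at most $\Lambda/4$ by (1), and put $b=\max\{|y_a|-\rho,0\}$. By Cauchy's theorem, we may integrate $q'g_{a,l}$ over the boundary of
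$$\Omega_a=\{z:\ |\mathrm{Im}\,z|\le\rho,\ \ b\le|\mathrm{Re}\,z|\le\Lambda/2\}.$$
This region is one rectangle if $b=0$ and two rectangles otherwise. Its boundary is at distance at least $\rho$ from every $y_{a'}$ with $a'\ge a$. So Lemma 2.2 gives
$$\|g_{a,l}(z)\|_{L^2}\le(\sqrt W/\rho)^j\qquad\text{for }z\in\partial\Omega_a.\tag{5}$$

Next we integrate $|q'|$. The density $f$ is even and nonincreasing on $[0,\infty)$. It satisfies $f(b)\le2\tau(b-1)$: for $b\ge1$ this follows from monotonicity, and for $b<1$ from $f\le1=2\tau(0)$. Applying Lemma 5.1 on the horizontal and vertical sides, whose total length is at most $4\Lambda$, gives
$$\oint_{\partial\Omega_a}|q'|\,|dz|\le e^{j/4}\big(4\tau(b)+8\rho f(b)+4\Lambda\epsilon_0\big)\le8\sqrt j\,e^{j/4}\big(\tau(|y_a|-2j)+\Lambda\epsilon_0\big).\tag{6}$$
The last step uses $b-1\ge|y_a|-2j$.

Combine (5) and (6) by Minkowski's inequality. The sum over $l$ cancels the factor $1/j$ in $\psi$. Since $\frac8{2\pi}\sqrt j\,e^{j/4}\le2^j$,
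$$\|\psi(i_1,\dots,i_j)\|_{L^2}\le\big(8\sqrt{W/j}\,\big)^j\sum_a\big(\tau(|y_a|-2j)+\Lambda\epsilon_0\big).$$

The same bound holds for the average of $\psi$ over the orderings of a fixed set of $j$ indices. These averages are orthogonal in $L^2$ for different sets, because each is linear in every one of its independent, centered arguments. Averaging over all sets therefore gains a factor $\binom mj^{-1/2}\le(j/m)^{j/2}$. Finally, $8\sqrt{W/m}\le1/100$ by (1). ∎

It remains to replace all $m!$ orderings by $J$ random ones. A crude bound for a single ordering is enough.

**Lemma 5.4.** *For every fixed ordering $\omega$, $\|F_\omega(x)\|_{L^2}\le e^{2\ell}$.*

*Proof.* Relabel so that $\omega$ is the identity. Solving (3) gives
$$M_t=T_t(D/\Lambda)+\sum_{i=1}^t\frac{\nu_i}\Lambda\,U_{t-i}(D/\Lambda)\,N_iM_{i-1},$$
where $\nu_1=1$ and $\nu_i=2$ for $i\ge2$. Each $N_i$ is centered and independent of the earlier samples, so the cross terms in $\mathbb E M_tM_t^*$ vanish. Also $U_k(y)^2\le1/(1-y^2)\le16/15$ for $|y|\le1/4$. Thus $\alpha_t=\|\mathbb EM_tM_t^*\|_p$ satisfies
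$$\alpha_t\le d+\frac{5W}{\Lambda^2}\sum_{i<t}\alpha_i .$$
By induction and (1), $\alpha_t\le d\exp(5Wm/\Lambda^2)\le de^\ell$. Hence $\mathbb E|\mathrm{tr}M_t|^2\le d\,\mathrm{tr}\,\mathbb EM_tM_t^*\le d^3e^\ell$.

By Lemma 5.1, $|q|\le2$ on $[-\Lambda,\Lambda]$, so $|c_t|\le4$. Since $e^\ell\ge4dn$, we conclude that $\|F_\omega(x)\|_{L^2}\le4(m+1)d^{3/2}e^{\ell/2}\le e^{2\ell}$. ∎

*Proof of Theorem 3.1.* Given the samples, the $J$ values $F_\omega(x)$ are independent with mean $\bar F$. By Lemma 5.4, their average is within $e^{2\ell}/\sqrt J\le10^{-3}$ of $\bar F$ in $L^2$. By Lemmas 5.2 and 5.3,
$$\|\bar F-\mathrm{tr}\,q(D)\|_{L^2}\le H(x)+d\Lambda\epsilon_0 .$$
By Lemma 5.1, $|\mathrm{tr}\,q(D)-F(x)|\le d\Lambda\epsilon_0$. Finally, $d\Lambda\epsilon_0\le e^{-11\ell}<10^{-3}$, and taking the real part does not increase the error. ∎

## 6 Bounding the Convergence of Oja's Algorithm

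This section proves Theorem 1.3. Put $h=4\eta^2W$. In both parts of the theorem, the step size satisfies $\eta L\le\frac12$ and $nh\le\frac1{400}$. We use the following notation.

- $\mu=1+\eta\lambda_1\in[\frac12,\frac32]$, $\ S=(I+\eta\Sigma)/\mu$ and $a=\eta(\lambda_1-\lambda_2)/2$.
- $B_t=\mu^{-t}(I+\eta A_t)\cdots(I+\eta A_1)$ and $Y_t=B_tB_t^*$, so that $w_n=\mu^nB_nw_0$.
- $\mathcal T_t(X)=SXS+(\eta/\mu)^2\Phi_t(X)$ is the map that advances a second moment by one step.

We have $0\preceq S\preceq I$, $Sv_1=v_1$ and $\|SP_\perp\|\le1-a$. So for $X\succeq0$,
$$\begin{aligned}\|\mathcal T_t(X)\|_p&\le(1+h)\|X\|_p,\\ v_1^*\mathcal T_t(X)v_1&\le v_1^*Xv_1+h\|X\|_p,\\ \|P_\perp\mathcal T_t(X)P_\perp\|_p&\le(1-a)\|P_\perp XP_\perp\|_p+h\|X\|_p .\end{aligned}\tag{7}$$
Note that $(1+h)^n\le2$. Iterating from $X=v_1v_1^*$ gives $\mathbb E|v_1^*B_tv_1|^2\le1+\frac1{200}$, while $\mathbb E\,v_1^*B_tv_1=1$. By Chebyshev's inequality,
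$$\Pr\big(\|B_t^*v_1\|<\tfrac12\big)\le0.02\qquad\text{for each }t\le n.\tag{8}$$

*Proof of Theorem 1.3(a).* By (8) and Lemma 2.1(3), $\|B_nw_0\|\ge|v_1^*B_nw_0|\ge\frac1{100}$ with probability at least $0.94$. Iterating (7) from $X=I$ gives $\mathbb E\|B_nw_0\|^2=\mathrm{tr}\,\mathbb EY_n\le2d$. So $\|B_nw_0\|\le10\sqrt d$ with probability at least $0.98$.

On both events, $\|w_n\|^{1/n}=\mu e^\theta$ with $|\theta|\le\log(100d)/n$. If $n\ge\log(100d)$, the error is at most $3\log(100d)/(\eta n)$, which is the claimed bound. Otherwise clipping bounds the error by $2L$, which also suffices. ∎

Part (b) needs one more idea. Without a two-sided variance bound, $\mathbb E\|B_n^*v_1\|^2$ is controlled only up to a power of $d$. So we cannot simply divide an expected numerator by a typical denominator. We instead restart the analysis at a stopping time at which the two are comparable.

*Proof of Theorem 1.3(b).* Let $t_0=\lfloor n/2\rfloor$. For $t\le t_0$, let $C_t=\mu^{t-n}(I+\eta A_n)\cdots(I+\eta A_{t+1})$, so that $B_n=C_tB_t$. Define the deterministic matrices
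$$Q_t=\mathbb E[C_t^*P_\perp QP_\perp C_t],\qquad E_t=\mathbb E[(C_t^*v_1-v_1)(C_t^*v_1-v_1)^*].$$
Take $X\succeq0$ with $\|X\|_p\le1$, and put $X'=\mathcal T_n\cdots\mathcal T_{t+1}(X)$. By (7),
$$\mathrm{tr}(Q_tX)\le\|P_\perp X'P_\perp\|_p\le\beta:=e^{-an/2}+\frac{2h}a,\qquad\mathrm{tr}(E_tX)=v_1^*(X'-X)v_1\le\frac1{200}.$$
By duality, $K_t=Q_t/(2\beta)+100E_t$ satisfies $\|K_t\|_{p'}\le1$. Let $\sigma$ be the first $t\in\{0,\dots,t_0\}$ with
$$\mathrm{tr}(K_tY_t)<2\,v_1^*Y_tv_1,$$
and let $\sigma=\infty$ if there is none.

*The stopping time is usually finite.* Let $X_t=\mathbb E[Y_t\mathbf 1_{\sigma>t}]$. By the definition of $\sigma$ and Lemma 2.1,
$$2v_1^*X_tv_1\le\mathrm{tr}(K_tX_t)\le\|X_t\|_p\le v_1^*X_tv_1+\|P_\perp X_tP_\perp\|_p .$$
Hence $v_1^*X_tv_1\le\|P_\perp X_tP_\perp\|_p$ and $\|X_t\|_p\le2\|P_\perp X_tP_\perp\|_p$. Also $X_t\preceq\mathcal T_t(X_{t-1})$, because the event $\{\sigma>t-1\}$ is determined by the first $t-1$ samples. Since $a=50\ell_0/n\ge4h$, (7) yields
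$$v_1^*X_{t_0}v_1\le\|P_\perp X_{t_0}P_\perp\|_p\le(1-a+2h)^{t_0}d\le de^{-at_0/2}\le\tfrac1{400}.$$
Together with (8) and Markov's inequality, this gives $\Pr(\sigma=\infty)\le0.02+4v_1^*X_{t_0}v_1\le0.03$.

*After the stopping time.* Suppose $\sigma\le t_0$, and condition on the samples up to time $\sigma$. Put $y=\|B_\sigma^*v_1\|^2$, which is positive. The conditional expectations satisfy
$$\mathbb E\|B_n^*v_1-B_\sigma^*v_1\|^2=\mathrm{tr}(E_\sigma Y_\sigma)\le\frac y{50},\qquad\mathbb E\|Q^{1/2}P_\perp B_nw_0\|^2=\mathrm{tr}(Q_\sigma Y_\sigma)\le4\beta y .$$
By Markov's inequality and Lemma 2.1(3), except with probability $0.08+0.01+0.04$,
$$\|B_n^*v_1\|^2\ge\frac y4,\qquad\|Q^{1/2}P_\perp B_nw_0\|^2\le400\beta y,\qquad|v_1^*B_nw_0|\ge\frac{\|B_n^*v_1\|}{50}.$$
On these events, $e=P_\perp B_nw_0/(v_1^*B_nw_0)$ satisfies $e^*Qe\le C\beta$. The total failure probability is at most $0.16$, and $\beta=e^{-25\ell_0}+1600W\ell_0/(\gamma^2n)$. ∎

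## 7 Conclusion and Future Work

The matrix Bernstein variance measures how well the empirical mean approximates a matrix. We showed that the entire spectrum can be estimated at a rate set by a parameter that may be polynomially smaller, and that Oja's algorithm reaches this rate at the top of the spectrum. Several questions remain.

- **Logarithms.** Theorem 1.2 loses about one logarithmic factor in the error compared with the form of Theorem 1.1. Is $\sqrt{W\log d/n}$ achievable?
- **The lower order term.** Weyl's inequality does not involve $\|\Sigma\|$. We do not know whether the term $L/n$ can be removed once $n$ is polylogarithmic in $d$.
- **Time and space.** Algorithm 2 revisits its samples, and its running time is a large polynomial. How much memory is needed to locate an interior eigenvalue at this rate in a single pass?
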